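# Polynomial diagonalization via congruence of Hermitian pencils: optimal degrees and some lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every Hermitian pencil of size $n$ can be diagonalized via $*$-congruence by a polynomial matrix. The Schmüdgen-type procedure used by Le and Nguyen does this with degrees exponential in $n$. Classical cofactor elimination brings both the sum of the row degrees and the degree of the denominator down to at most $n(n-1)/2$. We prove that no polynomial congruence does better on a pencil of $2n-1$ Hankel matrices, and that no definite pencil of fewer matrices is as hard. For $1\le k<n$ we construct definite pencils of $2k+1$ matrices that force the sum of the row degrees to be at least $\frac{kn}{2}\log_2\frac{n}{k+1}$. Thus three matrices already force order $n\log n$. For definite tridiagonal pencils the worst case of both measures is exactly $\sum_{j=1}^n\lfloor\log_2 j\rfloor$. For definite pencils of half-bandwidth $w$ it is $wn\log_2(n/w)+O(wn)$.

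## 1 Introduction

**Notations and preliminaries.** Let $C_1,\dots,C_m$ be Hermitian $n\times n$ matrices and let $\mathbf C(\lambda)=\sum_i\lambda_iC_i$ be their pencil. The variables are real, so $*$ transposes a polynomial matrix and conjugates its coefficients. The pencil is *definite* if $\mathbf C(\lambda)\succ0$ for some $\lambda\in\mathbb R^m$. We write $x_+=\max(x,0)$.

(i) A *diagonalizer* of $\mathbf C$ is a matrix $X\in\mathbb C[\lambda]^{n\times n}$ with $\det X\neq0$ and
$$X\mathbf CX^*=\operatorname{diag}(d_1,\dots,d_n).$$

(ii) The degrees of its rows, in decreasing order, are $\delta_1(X)\ge\dots\ge\delta_n(X)$. Their sum is the *total degree* $\tau(X)$.

(iii) A *denominator* of $X$ is a polynomial $b\ne0$ such that $X_+X=b^2I$ for some polynomial matrix $X_+$.

We denote by $\delta_j(\mathbf C)$, $\tau(\mathbf C)$ and $\beta(\mathbf C)$ the least values of $\delta_j(X)$, $\tau(X)$ and $\deg b$ over all diagonalizers and denominators. They are invariant under constant congruence. The matrices $C_i$ are simultaneously diagonalizable via $*$-congruence (SDC) exactly when $\tau(\mathbf C)=0$.

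Let $\rho(X)$ be the sum of the degrees of the distinct irreducible factors of $\det X$. Since $\det X$ divides $b^{2n}$ and has degree at most $\tau(X)$,
$$\rho(X)\le\deg b,\qquad \rho(X)\le\tau(X).\tag{1}$$

Two known results will be used. Let $\Delta(S)$ be the principal minor of $\mathbf C$ on the index set $S$, with $\Delta(\emptyset)=1$. For $v\notin S$, let $x_{S,v}$ be row $v$ of the adjugate of the principal submatrix on $S\cup\{v\}$, extended by zeros. Its entries are forms of degree $|S|$, and its $v$-th entry is $\Delta(S)$. The entries of $x_{S,v}\mathbf C$ vanish on $S$. The other entries are, up to sign, minors of order $|S|+1$.

**Lemma 1** (Jacobi's formulas; see [8, Ch. X] and [4]).

(i) *Order the indices, and for each $v$ choose a set $S_v$ of predecessors of $v$ with $\Delta(S_v)\ne0$. Suppose that $x_{S_v,v}\mathbf C$ vanishes at every predecessor of $v$. Then the rows $x_{S_v,v}$ form a diagonalizer of total degree $\sum_v|S_v|$, with a real denominator of the same degree.*

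(ii) *Every Hermitian pencil has a diagonalizer with $\delta_j\le n-j$ for all $j$ and a real denominator of degree at most $n(n-1)/2$.*

*Proof.* (i) In the chosen order $X$ is lower triangular and $X\mathbf C$ is upper triangular. So $X\mathbf CX^*$ is triangular and Hermitian, hence diagonal. Take $b=\det X=\prod_v\Delta(S_v)$ and $X_+=b\operatorname{adj}X$.

(ii) Let $r$ be the maximum rank of the pencil. After a constant congruence, some member of the pencil is diagonal with its first $r$ diagonal entries nonzero. Apply (i) with $S_v=\{1,\dots,\min(v-1,r)\}$. For $v>r$ we have $x_{S_v,v}\mathbf C=0$, because all minors of order $r+1$ vanish. ∎

Let $\mathbf H_N=(h_{i+j})_{0\le i,j<N}$ be the *Hankel pencil* in the $2N-1$ variables $h_0,\dots,h_{2N-2}$. Put
$$\gamma_N(t)=(1,t,\dots,t^{N-1})^T,\qquad \Gamma_N(t)=\gamma_N(t)\gamma_N(t)^T.$$

**Lemma 2.**

(i) *For $0\le r<N$, the minors of order $r+1$ of $\mathbf H_N$ generate the ideal of all polynomials vanishing on the matrices $\sum_{s=1}^r y_s\Gamma_N(t_s)$. The quotient ring is a Cohen–Macaulay domain of dimension $2r$.*

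(ii) *Let $V$ be a complex vector space, and let $I$ be a homogeneous ideal such that $\mathbb C[V]/I$ is a Cohen–Macaulay domain of dimension $d\ge2$. Then the restriction of $I$ to a general subspace of codimension $d-2$ is prime, with quotient of dimension $2$.*

*Proof.* For (i) see [7, §4] and [6]. In (ii), Bertini's theorem [12, §6] shows that the restricted ideal defines an integral projective curve. The equations of the subspace form a regular sequence, so the quotient is Cohen–Macaulay of dimension $2$. The restricted ideal is therefore saturated, hence prime. ∎

**History of the problem.** Le and Nguyen [13] characterize SDC collections. One of their criteria needs a member of the pencil of maximum rank. To find it they construct a diagonalizer and a denominator [13, Lemma 5] by a procedure of Schmüdgen [15].

Each step of that procedure triples the degree of the remaining block. After $n-1$ steps the $d_j$ have degree $3^{n-1}$ and $b$ has degree $(3^{n-1}-1)/2$. The procedure is also used to compute sum-of-squares representations [14]. The factor $3^{n-1}$ enters Huang's bounds for the matrix Positivstellensatz [11] through Schmüdgen's diagonalization.

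Lemma 1 removes the exponential growth. The question is whether polynomial matrices that do not come from elimination can do better still. We know of no earlier result that answers it. Classical lower bounds for sparse elimination, such as [10], compare elimination orders and count fill or operations.

The closest work we know concerns descriptions of sets by inequalities. Anderson and Jury [1] proved that the Routh–Hurwitz conditions for complex polynomials are simplest possible in number and degree sum, and Theorem 6(i) below is an analogue of their result. For the number of inequalities needed in general, see [2, 3]. The sign argument in Lemma 5 is the standard fan argument of that theory.

**Contribution of the paper.** The lower bounds below hold for every diagonalizer with complex coefficients, although the pencils that witness them are real.

- The worst-case values of $\tau$ and $\beta$ over all Hermitian pencils of size $n$ are exactly $n(n-1)/2$. Among definite pencils this value occurs if and only if $m\ge2n-1$ (Theorem 6 and Corollary 7).
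- For $1\le k<n$, a nonempty open set of definite pencils of $2k+1$ matrices has $\tau\ge\frac{kn}2\log_2\frac n{k+1}$ (Theorem 11). Definite pairs are SDC, so the worst case for definite pencils jumps from $0$ to at least order $n\log n$ at three matrices.
- For definite tridiagonal pencils the worst-case values of $\tau$ and $\beta$ are exactly $\sum_{j\le n}\lfloor\log_2j\rfloor$. For definite pencils of half-bandwidth $w$ they are $wn\log_2(n/w)+O(wn)$ (Corollary 15).

**Construction of the paper.** Section 2 treats general pencils, Section 3 pencils of few matrices, and Section 4 band pencils. Section 5 states what remains open. A lemma on singular band matrices is proved in Appendix A.

## 2 Optimal degrees for general pencils

### 2.1 Two sources of lower bounds

The first tool bounds individual rows.

**Lemma 3.** *Let $\mathbf C$ be definite, and let $Y\subset\mathbb R^m$ have irreducible Zariski closure in $\mathbb C^m$. Suppose that $\mathbf C(\lambda)$ is positive semidefinite of corank at least $k$ for all $\lambda\in Y$. If no nonzero polynomial of degree at most $e$ vanishes on $Y$, then $\delta_k(\mathbf C)\ge e$.*

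*Proof.* Let $x_1,\dots,x_n$ be the rows of a diagonalizer. At $\lambda\in Y$ the diagonal matrix $X\mathbf CX^*$ has rank at most $n-k$. So $x_i\mathbf Cx_i^*$ vanishes at $\lambda$ for at least $k$ indices $i$. By semidefiniteness, $x_i\mathbf C$ vanishes at $\lambda$ for these indices.

Thus $Y$ is covered by the finitely many algebraic sets $\{x_i\mathbf C=0\text{ for all }i\in J\}$ with $|J|=k$. By irreducibility one of them contains $Y$. Each $x_i\mathbf C$ is a nonzero polynomial row, since $\det\mathbf C\neq0$. Hence $\deg x_i+1>e$ for the $k$ indices $i\in J$. ∎

The second tool also bounds denominators. Call a finite family of nonzero real polynomials $f_1,\dots,f_p$ a *test* for a definite pencil $\mathbf C$ if, outside the zero set of some real polynomial $g\ne0$, the signs of the $f_i(\lambda)$ determine whether $\mathbf C(\lambda)\succ0$. The rule that combines the signs is arbitrary. The *cost* of the test is $\sum_i\deg f_i$.

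**Lemma 4.** *A diagonalizer $X$ of a definite pencil yields a test of cost at most $\rho(X)+n$.*

*Proof.* Factor $\det X\cdot\det\mathbf C$ over $\mathbb C$. Let the $f_i$ be those distinct irreducible factors that can be scaled to be real. Their degrees sum to at most $\rho(X)+n$. We have
$$g:=d_1\cdots d_n=\det X\cdot\overline{\det X}\cdot\det\mathbf C\ne0 .$$
Each $d_j$ is real, so its nonreal factors occur in conjugate pairs. A real factor of $\overline{\det X}$ also divides $\det X$. Hence $d_j$ is a real constant times some $q\bar q$ times a product of powers of the $f_i$.

Where $g\neq0$, the signs of the $f_i$ therefore determine those of the $d_j$. These determine whether $\mathbf C\succ0$. ∎

**Lemma 5.** *Let $f_1,\dots,f_p$ be a test for $\mathbf C$. Let $\varphi:\mathbb R^a\times\mathbb R^k\to\mathbb R^m$ be a polynomial map with Zariski dense image. Suppose that for all $z$ in a nonempty open set $U$,*
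$$\mathbf C(\varphi(z,y))\succ0\iff y_1,\dots,y_k>0 .$$
*Then there are distinct indices $i_1,\dots,i_k$ such that $f_{i_s}\circ\varphi$ vanishes identically on $\{y_s=\dots=y_k=0\}$, for $s=1,\dots,k$.*

*Proof.* Compare exponents of $y$ lexicographically, starting with $y_k$ and ending with $y_1$. For $0\ne F\in\mathbb R[z,y]$, let $c_F(z)y^{\nu(F)}$ be the lowest term. Fix $z\in U$ with $c_F(z)\ne0$ for $F=g\circ\varphi$ and for all $F=f_i\circ\varphi$.

Put $y_s=\sigma_s\varepsilon^{M^s}$, where $\sigma\in\{\pm1\}^k$, the integer $M$ is large, and $\varepsilon>0$ is small. Each of these $F$ then has the sign of $c_F(z)\sigma^{\nu(F)}$.

The vectors $\nu(f_i\circ\varphi)$ span $\mathbb F_2^k$ modulo $2$. Otherwise some $\sigma\ne(1,\dots,1)$ would give the same signs as $(1,\dots,1)$, contrary to the definition of a test. So the matrix of these vectors has an odd minor of order $k$. An odd term in its expansion gives distinct indices $i_s$ with $\nu_s(f_{i_s}\circ\varphi)>0$.

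A monomial free of $y_s,\dots,y_k$ would be lower than the lowest term of $f_{i_s}\circ\varphi$. So no such monomial occurs. ∎

### 2.2 The Hankel pencil

**Theorem 6.** *For the Hankel pencil $\mathbf H_n$ the following hold.*

(i) *Every test has $n$ distinct members of degrees at least $1,2,\dots,n$, respectively.*

(ii) *Every denominator of every diagonalizer has degree at least $n(n-1)/2$.*

(iii) *Every diagonalizer has $\delta_j\ge n-j$ for all $j$. After reordering, $\deg d_j\ge2j-1$.*

*Proof.* (i) Put $\varphi(t,y)=\sum_{s=1}^ny_s\Gamma_n(t_s)$. For distinct $t_s$ this matrix is congruent to $\operatorname{diag}(y)$. If also all $y_s\ne0$, the differential of $\varphi$ is onto, because a polynomial of degree at most $2n-2$ with $n$ double roots is zero. So Lemma 5 applies.

The member $f_{i_s}$ vanishes on all combinations of $s-1$ matrices $\Gamma_n(t)$. By Lemma 2(i) its degree is at least $s$.

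(ii) By (i) and Lemma 4, $\rho(X)+n\ge n(n+1)/2$. Now use (1).

(iii) Apply Lemma 3 to the set $Y$ of matrices $\sum_{s=1}^{n-j}y_s^2\Gamma_n(t_s)$ with $y,t$ real. Lemma 2(i) allows $e=n-j$.

For the last claim, let $\hat x$ be the top homogeneous part of a row $x$. Definiteness gives $\hat x\mathbf H_n\hat x^*\ne0$, so $\deg(x\mathbf H_nx^*)=2\deg x+1$. ∎

**Corollary 7.** *Let $n\ge2$. The maxima of $\tau$ and of $\beta$ over Hermitian pencils of size $n$ both equal $n(n-1)/2$. Each is attained by a definite pencil of $m$ matrices if and only if $m\ge2n-1$.*

*Proof.* Lemma 1 and Theorem 6 give the maxima and settle $m=2n-1$. For larger $m$, append zero matrices. This changes neither $\tau$ nor $\beta$, since the new variables can be set to general real values.

Let $\mathbf C$ be definite with $m\le2n-2$. The equations $uC_iv=0$, in a row $u$ and a column $v$, define $m$ hyperplane sections of the Segre variety $\mathbb P^{n-1}\times\mathbb P^{n-1}$. That variety has dimension $2n-2$, so there is a solution with $u,v\ne0$.

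The rows $u$ and $v^*$ are independent by definiteness. After a constant congruence, the $(1,2)$ entry of $\mathbf C$ is therefore zero. Apply Lemma 1(i) with $S_v=\{1,\dots,v-1\}$. The second row is $(0,c_{11},0,\dots,0)$. Dividing it by $c_{11}$ lowers both $\tau(X)$ and $\deg\det X$ by one. ∎

### 2.3 An example

*Example 1.* For $\mathbf H_3$ an optimal diagonalizer and denominator are
$$X=\begin{bmatrix}1&0&0\\-h_1&h_0&0\\h_1h_3-h_2^2&h_1h_2-h_0h_3&h_0h_2-h_1^2\end{bmatrix},\qquad b=h_0(h_0h_2-h_1^2).$$
For $\mathbf H_{10}$ the least degree of a denominator is $45$, whereas Schmüdgen's procedure gives $9841$. ⋄

## 3 Pencils of few matrices

Fix $k\ge1$ and $m=2k+1$. We build a pencil that, for every $t$ at once, is close up to congruence to a direct sum containing $2^t$ equal blocks. Repeated blocks create points of large corank, to which Lemma 3 applies. Definiteness lets the resulting bounds survive perturbation.

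### 3.1 Perturbation and building blocks

**Lemma 8.** *For fixed $j$ and $e\ge1$, the definite pencils with $\delta_j(\mathbf C)\ge e$ form an open set.*

*Proof.* Call polynomial rows $x,x'$ *orthogonal* if $x\mathbf Cx'^*=0$. For definite $\mathbf C$, nonzero pairwise orthogonal rows are independent: evaluate them at a point where $\mathbf C\succ0$ and none of them vanishes. A family of fewer than $n$ such rows can be enlarged by solving linear equations over $\mathbb C(\lambda)$ and clearing denominators.

Hence $\delta_j(\mathbf C)<e$ if and only if there are $n-j+1$ nonzero pairwise orthogonal rows of degree less than $e$. This condition is closed in $\mathbf C$. Indeed, we may normalize the coefficient vector of each row and pass to a convergent subsequence. ∎

For $N>k$, let $\mathcal F_N$ be the set of pencils of $m$ real Hankel matrices of size $N$ with
$$C_1=\sum_{s=1}^{N-k}y_s^2\,\Gamma_N(t_s)\quad(y_s,t_s\in\mathbb R),\qquad C_2\succ0 .$$
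For $k=1$ we also allow a *tridiagonal version*. There $\mathcal F_N$ consists of the real symmetric tridiagonal triples with $C_2\succ0$ and $C_1=R^TR$, where $R$ is a real upper bidiagonal $(N-1)\times N$ matrix.

Call $\mathbf C\in\mathcal F_N$ *sharp* if the hypotheses of Lemma 3 hold with corank $k$, with $e=N-k$, and with a set $Y$ on which $\lambda_1+\lambda_2>0$.

**Lemma 9.** *In both versions, sharp pencils are dense in $\mathcal F_N$.*

*Proof.* Let $V$ be the complex space of Hankel matrices, or of symmetric tridiagonal matrices. In both cases $\dim V=2N-1$. Let $Z\subset V$ be the cone of matrices of rank at most $N-k$.

The ideal of $Z$ is generated by forms of degree $N-k+1$, and its coordinate ring is a Cohen–Macaulay domain of dimension $2(N-k)$. In the Hankel case this is Lemma 2(i). In the tridiagonal case it holds because the determinant $\Delta_N$ is irreducible. This follows by induction from
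$$\Delta_N=c_{NN}\Delta_{N-1}-c_{N-1,N}^2\Delta_{N-2},$$
which is linear in $c_{NN}$ with coprime coefficients. So $Z$ has codimension $m-2$.

The allowed matrices $C_1$ are Zariski dense in $Z$. For Hankel matrices this is again Lemma 2(i). In the tridiagonal case they include all singular matrices with a positive definite leading block of order $N-1$, a set of dimension $2N-2$.

Each of the following conditions holds on a nonempty Zariski open subset of the irreducible variety $Z\times V^{m-1}$ of tuples $(C_1,\dots,C_m)$.

(a) The span $L$ of the tuple has dimension $m$ and satisfies the conclusion of Lemma 2(ii).

(b) The matrix $C_1$ has rank $N-k$, it is a smooth point of $Z$, and $L+T_{C_1}Z=V$.

For (a), note that every subspace of dimension $m$ contains a nonzero point of $Z$, so every such subspace occurs as $L$. For (b), note that $m-1$ general vectors span the quotient $V/T_{C_1}Z$, which has dimension $m-2$. Consequently (a) and (b) hold for all real parameters of $\mathcal F_N$ outside a proper algebraic subset.

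Take such a tuple. By (a), $W=\{\lambda\in\mathbb C^m:\mathbf C(\lambda)\in Z\}$ is an irreducible surface whose ideal is generated in degree $N-k+1$. By (b), $(1,0,\dots,0)$ is a smooth real point of $W$.

Let $Y$ be the set of real points of $W$ in a small neighbourhood of this point. It is a real surface, so it is Zariski dense in $W$ (see [5]). On $Y$ we have $\lambda_1+\lambda_2>0$. There $\mathbf C(\lambda)$ has $N-k$ positive eigenvalues and rank at most $N-k$, so it is semidefinite of corank $k$. ∎

**Lemma 10.** *Let $\mathbf C\in\mathcal F_N$. Then $\mathbf C\oplus\mathbf C$ and $\mathbf C\oplus\mathbf C\oplus[\lambda_1+\lambda_2]$ are limits of pencils congruent to members of $\mathcal F_{2N}$ and $\mathcal F_{2N+1}$, respectively.*

*Proof.* In the tridiagonal version these pencils are themselves members. Insert a zero row between the two blocks of $R\oplus R$. For the second pencil, also append a zero column and then the row $(0,\dots,0,1)$.

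In the Hankel version let the size be $M=2N+\eta$, with $\eta\in\{0,1\}$. Put $(N_1,N_2,N_3)=(N,N,\eta)$. For $a\in\{1,2,3\}$ and $0\le i<N_a$ define
$$p_{a,i}(x)=\Big(\frac{x-a}{\varepsilon}\Big)^i\prod_{a'\ne a}\Big(\frac{x-a'}{a-a'}\Big)^{N_{a'}} .$$
Their orders of vanishing at $1,2,3$ show that they form a basis of the polynomials of degree less than $M$. Let $P_\varepsilon$ be their coefficient matrix. As $\varepsilon\to0$,
$$P_\varepsilon\gamma_M(1+\varepsilon t)\to(\gamma_N(t),0,0),\qquad P_\varepsilon\gamma_M(2+\varepsilon t)\to(0,\gamma_N(t),0).$$
If $\eta=1$, then also $P_\varepsilon\gamma_M(3)=(0,0,1)$. If $\eta=0$, the third block is absent.

Write each $C_i$ as a real combination of matrices $\Gamma_N(t)$, using the given expression for $C_1$. Replace every $\Gamma_N(t)$ by $\Gamma_M(1+\varepsilon t)+\Gamma_M(2+\varepsilon t)$. Then add $\eta\,\Gamma_M(3)$ to the first two matrices.

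This gives a Hankel pencil $\mathbf C^\varepsilon$ such that $P_\varepsilon\mathbf C^\varepsilon P_\varepsilon^T$ tends to the required sum. Its first matrix has at most $M-2k$ terms, all with nonnegative weights. Its second matrix is positive definite for small $\varepsilon$. So $\mathbf C^\varepsilon\in\mathcal F_M$. ∎

### 3.2 The lower bound

**Theorem 11.** *Let $1\le k<n$ and $T=\lfloor\log_2\frac n{k+1}\rfloor$. There is a definite pencil of $2k+1$ real symmetric $n\times n$ matrices such that it, and every Hermitian pencil $\mathbf C$ near it, satisfies*
$$\delta_{k2^t}(\mathbf C)\ge\lfloor n/2^t\rfloor-k\qquad(t=0,\dots,T).\tag{2}$$
*Consequently*
$$\tau(\mathbf C)\ge\frac{kn}{2}\log_2\frac n{k+1}.$$
*For $k=1$ the three matrices can be taken tridiagonal.*

*Proof.* Put $n_t=\lfloor n/2^t\rfloor$, so that $n_t>k$ for $t\le T$. For a pencil $\mathbf G$ of size $n_t$ define
$$E_t(\mathbf G)=\mathbf G^{\oplus2^t}\oplus(\lambda_1+\lambda_2)I_{n-2^tn_t}.$$
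If $\mathbf G$ is sharp, then $E_t(\mathbf G)$ is definite. On the set $Y$ belonging to $\mathbf G$, it is semidefinite of corank at least $k2^t$. By Lemma 3, $E_t(\mathbf G)$ satisfies inequality number $t$ of (2).

By downward induction we find sharp pencils $\mathbf G_t\in\mathcal F_{n_t}$ such that $E_t(\mathbf G_t)$ satisfies the inequalities numbered $t,\dots,T$. Lemma 9 supplies $\mathbf G_T$.

Given $\mathbf G_{t+1}$, let $\mathbf G=\mathbf G_{t+1}\oplus\mathbf G_{t+1}$, with the extra block $[\lambda_1+\lambda_2]$ if $n_t$ is odd. Up to a permutation, $E_t(\mathbf G)=E_{t+1}(\mathbf G_{t+1})$.

Let $\Omega$ be the set of pencils $\mathbf G'$ of size $n_t$ for which $E_t(\mathbf G')$ is definite and satisfies the inequalities numbered $t+1,\dots,T$. It contains $\mathbf G$, it is invariant under congruence, and it is open by Lemma 8. By Lemma 10 it meets $\mathcal F_{n_t}$. By Lemma 9 it then contains a sharp pencil $\mathbf G_t$. This completes the induction.

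The pencil $\mathbf G_0$ satisfies (2). So do all nearby pencils, by Lemma 8.

The row degrees are decreasing, so (2) gives
$$\tau(\mathbf C)\ge k(n-k-1)+\sum_{t=1}^Tk2^{t-1}\Big(\frac n{2^t}-k-1\Big)=kn\Big(1+\frac T2-2^{-\theta}\Big),$$
where $\theta=\log_2\frac n{k+1}-T\in[0,1)$. By concavity $1-2^{-\theta}\ge\theta/2$, which gives the stated bound. ∎

*Remark 1.* By Lemma 12 below, every definite tridiagonal pencil has $\tau\le n\log_2n$. For the tridiagonal triples of Theorem 11, the order $n\log n$ is therefore exact. ⋄

## 4 Band pencils

Let $1\le w<n$. A pencil has *half-bandwidth* $w$ if its entries vanish for $|i-j|>w$. Let $\mathbf B_{n,w}$ be the real symmetric band pencil whose entries $c_{ij}$, $0\le j-i\le w$, are independent variables. For $i\le j$ we say that $c_{ij}$ *starts at* $i$.

### 4.1 The algorithm

The upper bound comes from George's nested dissection order [9].

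**Algorithm 1.** Diagonalizing a definite band pencil.

> INPUT: A definite Hermitian pencil of half-bandwidth $w$.
>
> OUTPUT: A diagonalizer.
>
> *Step 1:* List the indices by the following recursion, starting from $I=\{1,\dots,n\}$. If $|I|\le w$, list $I$. Otherwise split $I$ into intervals $I_1,M,I_2$, in this order, where $|M|=w$ and the lengths of $I_1,I_2$ differ by at most one. List $I_1$ and $I_2$ recursively, and then list $M$.
>
> *Step 2:* If $v$ was listed directly by the call for $I$, let $S_v$ be the set of its predecessors in $I$. Return the rows $x_{S_v,v}$.

**Lemma 12.** *A definite pencil of half-bandwidth $w$ has $\tau,\beta\le wn(\log_2(n/w)+2)$. If $w=1$, then $\tau,\beta\le\sum_{j=1}^n\lfloor\log_2j\rfloor$.*

*Proof.* Definiteness makes all principal minors nonzero. A predecessor of $v$ outside $I$ is at distance more than $w$ from $I$. So Lemma 1(i) applies.

The intervals at depth $t\ge0$ are disjoint and have length at most $n/2^t$. Each depth contributes at most $wn$ to $\sum_v|S_v|$, and the depth is at most $\lceil\log_2(n/w)\rceil$. This gives the first bound.

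For $w=1$ the sum $\Sigma(n)=\sum_v|S_v|$ satisfies $\Sigma(0)=0$ and
$$\Sigma(n)=n-1+\Sigma(\lfloor n/2\rfloor)+\Sigma(\lfloor(n-1)/2\rfloor).$$
Separating even and odd $j$ shows that $\sum_{j\le n}\lfloor\log_2j\rfloor$ satisfies the same recursion. ∎

### 4.2 The lower bound

Give each variable $\lambda_i$ an integer weight $a_i$, and put $\varepsilon^a\lambda=(\varepsilon^{a_i}\lambda_i)_i$. The *initial form* $\operatorname{in}_af$ is the sum of the terms of $f$ of least weight.

**Lemma 13.** *Let $\mathbf C,\mathbf C'$ be definite pencils. Suppose that $Q_\varepsilon\mathbf C(\varepsilon^a\lambda)Q_\varepsilon^*\to\mathbf C'(\lambda)$ as $\varepsilon\downarrow0$, for some invertible matrices $Q_\varepsilon$. Then the initial forms of a test for $\mathbf C$ are a test for $\mathbf C'$.*

*Proof.* Take $\lambda$ outside the zero set of $\det\mathbf C'\cdot\operatorname{in}_ag\cdot\prod_i\operatorname{in}_af_i$. For small $\varepsilon>0$ we have $g(\varepsilon^a\lambda)\ne0$, and $f_i(\varepsilon^a\lambda)$ has the sign of $\operatorname{in}_af_i(\lambda)$. Also, $\mathbf C(\varepsilon^a\lambda)\succ0$ if and only if $\mathbf C'(\lambda)\succ0$. ∎

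**Theorem 14.** *Every test for $\mathbf B_{n,w}$ has cost at least*
$$w\sum_{t\ge0}\big(n+1-(3w-2)2^t\big)_+ .$$

*Proof.* Let $\omega_v(c_{ij})$ be the number of occurrences of $v$ in the pair $(i,j)$. Apply Lemma 13 with the weights $\omega_1,\dots,\omega_n$ in turn. Here $\mathbf C'=\mathbf C$, and $Q_\varepsilon$ multiplies coordinate $v$ by $\varepsilon^{-1}$. The cost does not increase.

We may therefore assume that each member $f$ of the test is homogeneous for every $\omega_v$. For an index set $J$ write $\omega_J(f)=\sum_{v\in J}\omega_v(f)$. Then
$$\omega_{\{1,\dots,n\}}(f)=2\deg f.$$

Let $I$ be an interval of length $\ell\ge w$. Say that $f$ *covers* $I$ if some monomial of $f$ contains variables $c_{ij}$, with $i,j\in I$, that start at $\ell-w+1$ or more different indices.

*Claim 1. If $I_1,\dots,I_q$ are disjoint intervals of length $\ell$, then at least $wq$ members of the test cover at least one of them.*

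Give weight $1$ to the off-diagonal variables that lie inside none of these intervals, and weight $0$ to all other variables. By Lemma 13 the initial forms are a test for a block diagonal pencil. Its blocks are generic band matrices on $I_1,\dots,I_q$ and single diagonal entries elsewhere.

Parametrize the block on each $I_r$ as $L\operatorname{diag}(p)L^T$, where $L$ is unit lower triangular and banded. Every positive definite block arises this way. Apply Lemma 5, with $y$ consisting of the last $w$ pivots of each of the $q$ blocks and $z$ consisting of all other parameters and variables. Let $U$ be the set where the other pivots and the single diagonal entries are positive.

We obtain $wq$ initial forms that vanish whenever all $q$ blocks lie in the set $Z^+_{\ell,w}$ of Appendix A, whatever the values of the remaining variables.

By Lemma 16, the monomials of one block whose variables start at no more than $\ell-w$ indices are linearly independent as functions on $Z^+_{\ell,w}$. Take products of such monomials, one from each block, with arbitrary monomials in the remaining variables. These products are linearly independent on the product set. So each of the $wq$ initial forms has a monomial that is not such a product, and hence covers some $I_r$. A monomial of an initial form is a monomial of the original member. This proves Claim 1.

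*Claim 2. Suppose that $f$ covers intervals of length $\ell$ whose left endpoints fall in $s\ge1$ residue classes modulo $\ell$. Then $s\le\deg f-\ell+3w-2$.*

Let $I$ and $I'$ be the leftmost and rightmost of these intervals. Let $J$ consist of the first $s-1$ indices of $I$. Then $J\cap I'=\emptyset$. A monomial witnessing that $f$ covers $I'$ gives
$$\omega_{I'}(f)\ge2(\ell-w+1).$$
A monomial witnessing that $f$ covers $I$ has variables starting at all but at most $w-1$ indices of $J$. Choose one variable for each of these indices. Each contributes $2$ to $\omega_J$, except that those starting at the last $w$ indices of $J$ may contribute only $1$. Thus
$$\omega_J(f)\ge2(s-w)-w.$$
Adding the two bounds gives $s\le\deg f-\ell+5w/2-1$. Claim 2 follows, because $s$ is an integer and $\lfloor5w/2\rfloor-1\le3w-2$.

Now put $\ell_t=(3w-2)2^t$. Let $s_t(f)$ be the number of residue classes modulo $\ell_t$ that contain the left endpoint of an interval of length $\ell_t$ covered by $f$.

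There are $(n+1-\ell_t)_+$ intervals of length $\ell_t$, and those in one residue class are disjoint. Summing Claim 1 over the classes gives
$$\sum_fs_t(f)\ge w(n+1-\ell_t)_+ .\tag{3}$$
For a member $f$ with some $s_t(f)>0$, let $u$ be the largest such $t$. Use $s_t(f)\le\ell_t$ for $t<u$, and Claim 2 for $t=u$:
$$\sum_ts_t(f)\le(\ell_u-\ell_0)+(\deg f-\ell_u+\ell_0)=\deg f.$$
Summing (3) over $t$ finishes the proof. ∎

**Corollary 15.** *We have*
$$\tau(\mathbf B_{n,1})=\beta(\mathbf B_{n,1})=\sum_{j=1}^n\lfloor\log_2j\rfloor ,$$
*and this is the maximum over all definite Hermitian tridiagonal pencils. For $1\le w<n$, the maxima of $\tau$ and $\beta$ over definite Hermitian pencils of half-bandwidth $w$ lie between*
$$wn\big(\log_2(n/w)-5\big)\quad\text{and}\quad wn\big(\log_2(n/w)+2\big).$$

*Proof.* The upper bounds are Lemma 12. By Lemma 4 and (1), both measures of $\mathbf B_{n,w}$ are at least the bound of Theorem 14 minus $n$.

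For $w=1$ that bound counts the pairs $(j,t)$ with $2^t\le j\le n$. So it equals $n+\sum_{j\le n}\lfloor\log_2j\rfloor$.

For general $w$ we may assume $n\ge3w$, since otherwise the claimed lower bound is negative. The terms with $3w2^t\le n$ then give at least $wn(\log_2(n/3w)-2)$. After subtracting $n$, this is at least $wn(\log_2(n/w)-5)$. ∎

### 4.3 An example

*Example 2.* For $\mathbf B_{7,1}$, Algorithm 1 lists the indices as $1,3,2,5,7,6,4$. The row degrees are $0,0,2,0,0,2,6$, and
$$b=c_{11}c_{33}c_{55}c_{77}\,\Delta(\{1,2,3\})\,\Delta(\{5,6,7\})$$
has the least possible degree, $10$. Cofactor elimination in the natural order gives $21$, and Schmüdgen's procedure gives $364$. ⋄

## 5 Conclusion and discussion

The denominator degree in the diagonalization of [13] can be lowered from $(3^{n-1}-1)/2$ to $n(n-1)/2$, and in general no further. For definite pencils, allowing arbitrary polynomial congruences gains nothing over nested dissection in the worst tridiagonal case. It gains at most $O(wn)$ in the worst case of half-bandwidth $w$. These limits concern the symbolic diagonalization itself. They do not restrict other ways of finding a member of maximum rank.

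For fixed $m\ge3$ and no band structure, the worst-case value of $\tau$ is not determined here. It lies between orders $n\log n$ and $n^2$. Theorem 11 also gives no bound on $\beta$. It would be interesting to know whether every definite triple has a denominator of degree $O(n)$.

## Appendix A

Let $0\le k\le\min(w,\ell)$. Consider real symmetric $\ell\times\ell$ matrices of half-bandwidth $w$ and rank $\ell-k$. Let $Z^+_{\ell,k}$ be the set of those whose leading block of order $\ell-k$ is positive definite. Define $Z^-_{\ell,k}$ in the same way with the trailing block.

**Lemma 16.** *A nonzero polynomial in the band entries that vanishes on $Z^+_{\ell,k}$ has a monomial whose variables start at $\ell-k+1$ or more different indices.*

*Proof.* We first show that the same polynomials vanish on $Z^+_{\ell,k}$ and $Z^-_{\ell,k}$. The rank condition says that a Schur complement is zero. Since $k\le w$, the whole corner block of order $k$ lies in the band. So each of the two sets is the graph of a rational map over a nonempty open set of the other entries.

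Let $R$ be the $(\ell-k)\times\ell$ matrix of $k$-th differences. Its kernel consists of the polynomial sequences of degree less than $k$, and no nonzero one vanishes at $k$ places. Hence $R^TR$ lies in both sets. Near $R^TR$ the two sets coincide. The assertion follows, because a rational function that vanishes on an open set is zero.

We now use induction on $\ell$. For $k=0$ the set is open, so no nonzero polynomial vanishes on it. For $k=\ell$ the set is $\{0\}$, and the claim says that the polynomial has a nonconstant monomial. Let $0<k<\ell$, and let $f\ne0$ vanish on $Z^\pm_{\ell,k}$.

Suppose that no variable of $f$ starts at $1$. Bordering by a zero first row and column maps $Z^-_{\ell-1,k-1}$ into $Z^-_{\ell,k}$. So $f$ vanishes on $Z^-_{\ell-1,k-1}$, and induction gives $\ell-k+1$ indices.

Suppose instead that some variable of $f$ starts at $1$. Let $x=c_{11}$, let $u$ be the rest of the first column, and let $M$ be the trailing block of order $\ell-1$. Write
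$$f=x^af_0(u,M)+(\text{lower powers of }x),\qquad f_0\ne0.$$
For $M\in Z^+_{\ell-1,k}$, for $x>0$, and for $u$ supported on its first $w$ coordinates,
$$\begin{bmatrix}x&u^T\\u&M+uu^T/x\end{bmatrix}\in Z^+_{\ell,k}.$$
Evaluate $f$ at this matrix, divide by $x^a$, and let $x\to\infty$. This gives $f_0(u,M)=0$. So every coefficient of $f_0$, as a polynomial in $u$, vanishes on $Z^+_{\ell-1,k}$.

Choose a monomial $u^\alpha$ with nonzero coefficient and with $x^au^\alpha\ne1$. This is possible because either $a>0$, or $f=f_0$ involves $u$. By induction its coefficient has a monomial whose variables start at $\ell-k$ or more indices. The factor $x^au^\alpha$ adds the index $1$. ∎
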